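# On the Atoms of Solomonoff's Normalized Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's prior $M$ predicts a sequence with finite total loss only if the sequence is computable. We show that this fails after normalization, for every universal Turing machine. The normalized prior has finite total loss on $x$ if and only if $\sum_n 2^{-K(n)}/M(x_{1:n})$ converges. These sequences form a Turing ideal strictly between the computable and the $K$-trivial sequences. Moreover, every sequence that a sample from the normalized prior computes with positive probability is $K$-trivial, and almost no sample computes a completion of Peano arithmetic.

## 1 Introduction

The basic guarantee of *Solomonoff induction* [19, 16] is that the universal prior $M$ incurs finite total log-loss on every computable sequence. For a prior $P$, finite total log-loss on $x$ means $\inf_n P(x_{1:n})>0$, and in this case we call $x$ an *atom* of $P$. The guarantee has a converse: every atom of $M$ is computable, because a probabilistic machine cannot produce a given incomputable sequence with positive probability [8].

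The prior $M$ is not a probability measure, and there are two standard repairs. *Solomonoff normalization* rescales the prediction at every step and gives $M_{\mathrm{norm}}$. Discarding the programs with finite output gives the *measure mixture* $\overline M$, which rescales to $\overline M_{\mathrm{norm}}$. Leike and Hutter [14] locate these four priors in the arithmetical hierarchy. They observe that $M_{\mathrm{norm}}$ is limit computable and inherits the guarantees of $M$, and they use normalization in their knowledge-seeking agents. They also show that $M_{\mathrm{norm}}$ is not lower semicomputable, so the argument for the converse does not apply to it. We ask whether this extra incomputability has any predictive value:

> Which sequences does $M_{\mathrm{norm}}$ predict with finite total loss?

Normalization is known to matter in other respects. The ratio $M_{\mathrm{norm}}/M$ is unbounded, a fact that goes back to Solovay [16, Ex. 4.5.6]. Lattimore, Hutter, and Gavane [13] show that $M_{\mathrm{norm}}$ predicts computable patterns inside arbitrary sequences while $M$ may not; see also [2]. In those results the bits being predicted are computable from the past. Bienvenu et al. [6] study randomness for semimeasures and for their measure mixtures. To our knowledge the atoms of $M_{\mathrm{norm}}$ have not been studied.

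The answer involves the *$K$-trivial* sequences, whose prefixes are no more complex than their lengths. Some of them are incomputable, but none computes the halting problem [9, 17]. We prove that

$$x\text{ is an atom of }M_{\mathrm{norm}}\iff\sum_{n=1}^\infty\frac{2^{-K(n)}}{M(x_{1:n})}<\infty ,$$

and that the atoms form a proper subideal of the $K$-trivial sequences. This ideal contains incomputable recursively enumerable sets. For instance, it contains every sequence that is computable both from the even bits and from the odd bits of Chaitin's $\Omega$.

| $P$ | Atoms of $P$ | $P(a_{1:n})$ up to a constant factor |
|---|---|---|
| $M$ | the computable sequences | $\sqrt{T(n)}$ |
| $\overline M$, $\overline M_{\mathrm{norm}}$ | the computable sequences | $T(n)$ |
| $M_{\mathrm{norm}}$ | an ideal strictly between computable and $K$-trivial | $1$ |

**Table 1.** The atoms of the four priors, for any universal Turing machine. Here $T(n):=\sum_{k\ge n}2^{-K(k)}$, and $a$ is the incomputable sequence from Theorem 11 for $g(u)=\sqrt u$.

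Section 3 bounds the power of normalization: a sample from $M_{\mathrm{norm}}$ computes only $K$-trivial sequences with positive probability, and it almost surely computes no completion of Peano arithmetic. Section 4 characterizes the atoms. Section 5 gives an integral test from which both strict inclusions follow. We use several tools from the theory of $K$-triviality and credit them where they occur. Notation is listed after the references.

## 2 Preliminaries

### 2.1 Strings and Reductions

We use the alphabet $\mathcal X:=\{0,1\}$. *Strings* are finite, *sequences* are infinite, and positions are counted from $1$. Sets of positive integers are identified with their characteristic sequences. We write $y\sqsubseteq v$ if $y$ is a prefix of $v$, and $\epsilon$ for the empty string. The string $\hat x_{1:n}:=x_{<n}(1-x_n)$ is $x_{1:n}$ with its last bit flipped. For fixed $x$ these strings form a prefix-free set.

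For a set $F$ of strings, $\nu(F):=\sum_{v\in F}\nu(v)$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that does not depend on the running arguments, and $f\asymp g$ if $f\lesssim g\lesssim f$. We fix a computable pairing bijection on the positive integers with $\langle n,j\rangle\ge n$.

A *reduction* is a total computable map $\Phi:\mathcal X^*\to\mathcal X^*$ that preserves $\sqsubseteq$ and satisfies $|\Phi(v)|\le|v|$. For a sequence $z$, let $\Phi(z)$ be the limit of $\Phi(z_{1:n})$. Then $z$ *computes* $x$ iff $\Phi(z)=x$ for some reduction $\Phi$.

### 2.2 Priors

A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ with $\nu(y)\ge\nu(y0)+\nu(y1)$. It satisfies $\nu(F)\le\nu(y)$ for every prefix-free set $F$ of extensions of $y$.

Fix any universal monotone machine. Let $M(y)$ be the probability that its output on fair coin flips extends $y$. Then $M$ is a lower semicomputable semimeasure, and $\nu\lesssim M$ for every lower semicomputable semimeasure $\nu$ [16]. We fix a computable nondecreasing sequence of rational semimeasures $M_s\to M$ such that $M_s$ vanishes on strings longer than $s$.

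Let $K$ be prefix complexity and put $\mathbf m:=2^{-K}$, on strings and on positive integers. We fix computable nondecreasing rational approximations $\mathbf m_s\to\mathbf m$ with $\mathbf m_0=0$. The *coding theorem* [16] states that $f\lesssim\mathbf m$ for every lower semicomputable $f\ge0$ with finite sum. The tail
$$T(n):=\sum_{k\ge n}\mathbf m(k)\le1$$
tends to $0$. Since $\mathbf m(k)\lesssim\mathbf m(k+1)$, we have $T(n)\asymp T(n+1)$.

We need two consequences of universality. First, the mixture that gives weight $\mathbf m(y)$ to the sequence $y10^\infty$ is lower semicomputable. Hence, uniformly in $y$ and $j$,
$$M(y10^j)\gtrsim\mathbf m(y).\tag{1}$$
Second, the image of $M$ under a reduction $\Phi$ is a lower semicomputable semimeasure. Hence, uniformly in $\sigma$ and $F$,
$$M(F)\lesssim M(\sigma)\quad\text{if $F$ is prefix-free and $\sigma\sqsubseteq\Phi(v)$ for all $v\in F$.}\tag{2}$$

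The *measure mixture* $\overline M(y):=\lim_n\sum_{v\in\mathcal X^n}M(yv)$ is additive, so it defines a finite measure on sequences. Put $\overline M_{\mathrm{norm}}:=\overline M/\overline M(\epsilon)$. Both have the same atoms as $M$, since $\inf_kM(x_{1:k})\le\overline M(x_{1:n})\le M(x_{1:n})$.

The *normalized prior* is the probability measure given by $M_{\mathrm{norm}}(\epsilon):=1$ and
$$M_{\mathrm{norm}}(yb):=M_{\mathrm{norm}}(y)\,\frac{M(yb)}{M(y0)+M(y1)}\qquad(b\in\mathcal X).$$
The denominator is at most $M(y)$. Therefore $M\le M_{\mathrm{norm}}$, and
$$\frac{M(v)}{M(y)}\le\frac{M_{\mathrm{norm}}(v)}{M_{\mathrm{norm}}(y)}\quad\text{for }y\sqsubseteq v.\tag{3}$$

From now on, *atom* means atom of $M_{\mathrm{norm}}$. We have $M_{\mathrm{norm}}(x_{1:n})=\prod_{k\le n}\big(1+M(\hat x_{1:k})/M(x_{1:k})\big)^{-1}$, so
$$x\text{ is an atom}\iff\sum_n\frac{M(\hat x_{1:n})}{M(x_{1:n})}<\infty.\tag{4}$$
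Equivalently, a predictor that draws its guesses from $M_{\mathrm{norm}}$ makes finitely many errors on $x$ in expectation. By (4), the set of atoms does not depend on the universal machine.

### 2.3 $K$-Triviality and Cost Functions

A sequence $x$ is *$K$-trivial* iff $\mathbf m(x_{1:n})\gtrsim\mathbf m(n)$. Nies [17] proved that every $K$-trivial sequence is *low for $K$*, that is, $K(y)\le K^x(y)+O(1)$. We use this in the following form, which follows by the relativized coding theorem: if $x$ is $K$-trivial, and $f\ge0$ has finite sum and is lower semicomputable with oracle $x$, then $f\lesssim\mathbf m$.

**Lemma 1 (Deviations from a $K$-Trivial Sequence).** *If $x$ is $K$-trivial, then $M(\hat x_{1:n})\asymp\overline M(\hat x_{1:n})\asymp\mathbf m(n)$.*

*Proof.* By $K$-triviality and (1),
$$\mathbf m(n)\lesssim\mathbf m(x_{1:n})\lesssim\mathbf m(\hat x_{1:n})\lesssim\overline M(\hat x_{1:n})\le M(\hat x_{1:n}).$$
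The last function of $n$ has sum at most $1$ and is lower semicomputable with oracle $x$. By lowness for $K$ it is $\lesssim\mathbf m(n)$. ∎

**Definition 2 (Cost Function, cf. [18, Sec. 5.3]).** An *approximation* of $x$ is a computable sequence of strings $x^s$ with $|x^s|=s$ that converges to $x$ bitwise. Let $d_s$ be the first position at which $x^s$ and $x^{s+1}$ differ, with $d_s:=s+1$ if $x^s\sqsubseteq x^{s+1}$.

A *cost function* is a computable family of reals $c_s(n)\in[0,1]$ that is nondecreasing in $s$, nonincreasing in $n$, and zero for $n>s$. We write $c(n):=\lim_sc_s(n)$. The sequence $x$ *obeys* $c$ iff it has an approximation with $\sum_sc_s(d_s)<\infty$.

The usual definition charges each change one stage later. By monotonicity, obedience in that sense implies obedience in ours.

## 3 Sampling from the Normalized Prior

Both theorems of this section rest on the following lemma. It turns a statement about $M_{\mathrm{norm}}$ into one about the lower semicomputable functions $M$ and $\mathbf m$.

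**Lemma 3 (Density).** *Let $E$ be a Borel set of incomputable sequences with $M_{\mathrm{norm}}(E)>0$. There is a $z\in E$ such that for every $\varepsilon>0$, all sufficiently long prefixes $y$ of $z$ satisfy the following.*

1. *$M(F)<\varepsilon M(y)$ for every prefix-free set $F$ of extensions of $y$ that contains no prefix of an element of $E$.*
2. *$\sum_{v\sqsupseteq y}\mathbf m(v)<\varepsilon M(y)$.*

*Proof.* Let $\eta(y)$ be the $M_{\mathrm{norm}}$-probability of the complement of $E$, conditional on the prefix $y$. By Lévy's zero-one law there is a $z\in E$ with $\eta(z_{1:n})\to0$. For $F$ as in the first claim, (3) gives $M(F)/M(y)\le\eta(y)$.

For $v\sqsupseteq y$, (1) and (3) give
$$\frac{\mathbf m(v)}{M(y)}\lesssim\inf_j\frac{M(v10^j)}{M(y)}\le M_{\mathrm{norm}}(\{v10^\infty\}\mid y).$$
The sequences $v10^\infty$ are distinct, and they lie outside $E$ because they are computable. So the right side sums over $v$ to at most $\eta(y)$. ∎

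The next proof tries to witness the $K$-triviality of $x$ with every constant $2^{-i}$ at once, by placing weight on strings that compute prefixes of $x$. Competing attempts of this kind appear in Nies's golden run [17], and paying with the mass of oracles appears in the hungry sets of Hirschfeldt, Nies, and Stephan [12]. Here attempt $i$ respects a capacity constraint only at strings of probability below $2^{-i}$. The first part of Lemma 3 lets us keep the total weight finite, and the second shows that some attempt is never permanently blocked.

**Theorem 4 (Samples Compute Only $K$-Trivial Sequences).** *If $M_{\mathrm{norm}}(\{z\mid z\text{ computes }x\})>0$, then $x$ is $K$-trivial. In particular, every atom is $K$-trivial.*

*Proof.* We may assume that $x$ is incomputable. There are countably many reductions, so for one of them the set $E:=\{z\mid\Phi(z)=x\}$ has positive probability. It has no computable element. Take $z\in E$ from Lemma 3.

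For a string or sequence $\sigma$, let $D(y,\sigma)$ be the set of minimal strings $u\sqsupseteq y$ for which $\Phi(u)$ is incomparable with $\sigma$. By Lemma 3(1) there is a prefix $y_0$ of $z$ such that
$$M(D(y,x))<\tfrac12M(y)\quad\text{for all strings $y$ with }y_0\sqsubseteq y\sqsubseteq z.\tag{5}$$

*Construction.* We maintain rational weights $w(i,k,v)$, initially zero, for all $i,k\ge1$ and $v\sqsupseteq y_0$ with $|\Phi(v)|\ge k$. The *label* of the triple $(i,k,v)$ is $\Phi(v)_{1:k}$. Define
$$L(y):=\sum_{i,k}\sum_{v\sqsupseteq y}w(i,k,v),\qquad f_i(\tau):=\sum_{v:\ \tau\sqsubseteq\Phi(v)}w(i,|\tau|,v).$$
Thus $L(y)$ is the total weight above $y$, and $f_i(\tau)$ is the weight that attempt $i$ has given to the label $\tau$.

Fix a computable schedule that treats every triple infinitely often, where stage $s$ treats at most one triple $(i,k,v)$ and this triple has $|v|\le s$. At this stage we check whether some $\sigma\sqsupseteq\Phi(v)$ of length $s$ satisfies
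$$M_s(D(y,\sigma))\le\tfrac12M_s(y)\quad\text{for all $y$ with }y_0\sqsubseteq y\sqsubseteq v.\tag{6}$$
This is decidable. If there is such a $\sigma$, we compute the minimum of the following numbers:

- (a) $2^{-i}\mathbf m_s(k)-f_i(\Phi(v)_{1:k})$;
- (b) $M_s(y)-L(y)$, for each $y$ with $y_0\sqsubseteq y\sqsubseteq v$ and $M_s(y)<2^{-i}$.

If the minimum is positive, we add it to $w(i,k,v)$. By (a), we always have $f_i(\tau)\le2^{-i}\mathbf m(|\tau|)$.

*The total weight is finite.* We show by induction that after stage $s$,
$$L(y)\le6M_s(y)\quad\text{for all }y\sqsupseteq y_0.\tag{7}$$
Since $M_s$ is nondecreasing in $s$, it suffices to consider a stage at which some $w(i,k,v)$ increases, and a string $y$ with $y_0\sqsubseteq y\sqsubseteq v$. Let $\sigma$ be the string found in (6). We split the triples $(i',k',v')$ with $v'\sqsupseteq y$ that have positive weight after this stage into three groups.

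1. *Triples with $2^{-i'}>M_s(y)$.* If there are any, let $r\le s$ be the last stage at which one of them gained weight. Since $M_r(y)\le M_s(y)$, the string $y$ was included in (b) at that stage. So $L(y)\le M_r(y)$ held right afterwards, and this group weighs at most $M_s(y)$.

2. *Remaining triples whose label is a prefix of $\sigma$.* They weigh at most
$$\sum_{i':\ 2^{-i'}\le M_s(y)}\ \sum_{k'}2^{-i'}\mathbf m(k')\le2M_s(y).$$

3. *All other triples.* Their labels have length at most $s$, so they are incomparable with $\sigma$. Hence $v'$ extends some $u\in D(y,\sigma)$. No such $u$ is a prefix of $v$, because $\Phi(v)\sqsubseteq\sigma$. So $L(u)$ did not change at stage $s$. By the induction hypothesis and (6), this group weighs at most $6M_s(D(y,\sigma))\le3M_s(y)$.

Adding the three bounds proves (7).

From here on, $w$, $L$, and $f_i$ denote their limits. The total weight is $L(y_0)\le6$. The coding theorem gives $\sum_{i,k}w(i,k,v)\lesssim\mathbf m(v)$, and $f_i\lesssim\mathbf m$ for each $i$.

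*Some attempt succeeds.* By Lemma 3(2) there is a prefix $y_1\sqsupseteq y_0$ of $z$ such that $L(y)\le M(y)/2$ whenever $y_1\sqsubseteq y\sqsubseteq z$. Fix $i$ with $2^{-i}<M(y_1)$. Given $k$, choose a prefix $v\sqsupseteq y_1$ of $z$ with $|\Phi(v)|\ge k$. Consider the sufficiently late stages $s$ that treat $(i,k,v)$.

Every element of the prefix-free set $D(y,x_{1:s})$ extends an element of $D(y,x)$, so $M_s(D(y,x_{1:s}))\le M(D(y,x))$. By (5) and $M_s\to M$, the string $\sigma=x_{1:s}$ therefore satisfies (6).

Moreover, $M_s(y_1)>2^{-i}$, so (b) involves only strings $y\sqsupseteq y_1$. Each number in (b) is then at least $M_s(y)-M(y)/2\ge M(v)/4$.

If $f_i(x_{1:k})<2^{-i}\mathbf m(k)$, then the number in (a) is also bounded below by a positive constant at all late stages. The weight $w(i,k,v)$ would then be infinite, contradicting (7). Hence for all $k$,
$$\mathbf m(x_{1:k})\gtrsim f_i(x_{1:k})=2^{-i}\mathbf m(k).\qquad∎$$

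In particular, almost no sample computes the halting problem. Theorem 4 concerns a single target sequence, and we now turn to tasks with many solutions.

For a set $\mathcal C$ of sequences, let $\mathcal C_n$ be the set of prefixes of length $n$ of its elements. Following Bienvenu and Porter [7], we call $\mathcal C$ *deep* iff there is a computable $h$ with $M(\mathcal C_{h(j)})\le2^{-j}$ for all $j$. Building on Levin [15], they show that the consistent completions of Peano arithmetic form a deep set. No probabilistic machine produces an element of a deep set with positive probability. This remains true after normalization. The nested budgets in the proof are modeled on the density arguments of [5].

**Theorem 5 (Samples Avoid Deep Sets).** *If $\mathcal C$ is deep, then $M_{\mathrm{norm}}$-almost no sequence computes an element of $\mathcal C$. In particular, almost no sequence computes a consistent completion of Peano arithmetic.*

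*Proof.* Passing to the closure does not change $\mathcal C_n$, so we assume that $\mathcal C$ is closed. Suppose that $E:=\{z\mid\Phi(z)\in\mathcal C\}$ has positive probability for some reduction $\Phi$. A deep set contains no atom of $M$, so $E$ has no computable element. Take $z\in E$ from Lemma 3.

Let $C$ be the constant in (2). The numbers $M(\mathcal C_n)$ decrease to $0$ at a computable rate, and $M(y)\gtrsim2^{-|y|}$. Hence from $y$ we can compute $\ell(y)>|y|$ with $C\,M(\mathcal C_{\ell(y)})\le M(y)/4$. Let $F(y)$ be the set of minimal $v\sqsupseteq y$ with $|\Phi(v)|\ge\ell(y)$. It is a decidable prefix-free set of proper extensions of $y$.

By (2), the strings $v\in F(y)$ with $\Phi(v)_{1:\ell(y)}\in\mathcal C_{\ell(y)}$ have total mass at most $M(y)/4$. The other strings in $F(y)$ are not prefixes of elements of $E$. By Lemma 3(1) there is a prefix $y_0$ of $z$ such that
$$M(F(y))<\tfrac12M(y)\quad\text{whenever }y_0\sqsubseteq y\sqsubseteq z.\tag{8}$$

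Form the tree with root $y_0$ in which the children of $y$ are the elements of $F(y)$. No string occurs twice in it. Put $\beta(y_0):=M(y_0)$, and for each child $v$ of $y$ put
$$\beta(v):=\sup\{M_s(v)\mid s\text{ satisfies }M_s(F(y))<\beta(y)/2\},$$
where $\sup\emptyset:=0$. Set $\beta:=0$ off the tree. Then $\beta$ is lower semicomputable. Since $M_s$ is nondecreasing in $s$, we have $\beta(F(y))\le\beta(y)/2$. So $\beta$ sums to at most $2$, and $\beta\lesssim\mathbf m$.

As $\Phi(z)$ is infinite, the tree has an infinite branch $y_0,y_1,\dots$ of prefixes of $z$. By (8) and induction, $\beta(y_j)=M(y_j)$ for all $j$. Thus $M(y_j)\lesssim\mathbf m(y_j)$, contradicting Lemma 3(2). ∎

## 4 The Atoms of the Normalized Prior

**Theorem 6 (Characterization of the Atoms).** *For every sequence $x$ the following are equivalent.*

- *(i) $x$ is an atom of $M_{\mathrm{norm}}$.*
- *(ii) $\sum_n\mathbf m(n)/M(x_{1:n})<\infty$.*
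- *(iii) $x$ obeys a cost function $c$ with $c(n)>0$ for all $n$ and $\sum_n\mathbf m(n)/c(n)<\infty$.*

We prepare the proof with three lemmas. The first uses Solovay's device of splitting $\mathbf m$ into computable pieces; see [3].

**Lemma 7 (The Series Implies $K$-Triviality).** *If $\sum_n\mathbf m(n)/M(x_{1:n})<\infty$, then $x$ is $K$-trivial.*

*Proof.* Let $q(\langle n,s\rangle):=\mathbf m_s(n)-\mathbf m_{s-1}(n)$. This function is computable and summable, so $q\lesssim\mathbf m$. Choose an integer $C>\sum_jq(j)/M(x_{1:j})$ and define
$$S:=\Big\{y\ne\epsilon\ \Big|\ \sum_{j\le|y|}\frac{q(j)}{M(y_{1:j})}<C\Big\}.$$
The set $S$ contains every nonempty prefix of $x$. It is recursively enumerable because $M$ is lower semicomputable. From $M\le M_{\mathrm{norm}}$ we get
$$\sum_{y\in S}q(|y|)\le\sum_{y\in S}M_{\mathrm{norm}}(y)\frac{q(|y|)}{M(y)}=\int\sum_{j:\ z_{1:j}\in S}\frac{q(j)}{M(z_{1:j})}\,dM_{\mathrm{norm}}(z)\le C.$$
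Whenever a string $y$ of length $\langle n,s\rangle$ enters $S$, add $q(|y|)$ to the weight of $y_{1:n}$. The total weight is at most $C$, and $x_{1:n}$ receives at least $\sum_sq(\langle n,s\rangle)=\mathbf m(n)$. The claim follows from the coding theorem. ∎

For recursively enumerable sets, the next lemma is contained in the proof of [11, Prop. 4.2].

**Lemma 8 (Obedience Bounds $M$ from Below).** *If $x$ obeys $c$, then $M(x_{1:n})\gtrsim c(n)$.*

*Proof.* Take an approximation of finite cost and put $c_s(0):=1$. Define
$$\nu_t(y):=c_t(|y|)\,\mathbf 1[y\sqsubseteq x^t]+\sum_{s<t}c_s(\max\{|y|,d_s\})\,\mathbf 1[y\sqsubseteq x^s].$$
Each summand is supported on the prefixes of one string and is nonincreasing along them. So $\nu_t(y)\ge\nu_t(y0)+\nu_t(y1)$.

Next we check that $\nu_{t+1}(y)\ge\nu_t(y)$. This is clear unless $y\sqsubseteq x^t$. If $|y|<d_t$, then $y\sqsubseteq x^{t+1}$ and the first term does not decrease. If $|y|\ge d_t$, then the new summand for $s=t$ equals the old first term.

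Finally, $\nu_t(\epsilon)\le1+\sum_sc_s(d_s)$. Hence $\nu:=\lim_t\nu_t$ is a constant multiple of a lower semicomputable semimeasure, and $\nu(x_{1:n})\ge c(n)$. ∎

Atoms satisfy the converse.

**Lemma 9 (Approximating an Atom).** *Let $x$ be an atom and let $c$ be a cost function with $c(n)\lesssim M(x_{1:n})$. There are an approximation $(x^s)$ of $x$ and a computable increasing sequence $(t_s)$ such that the numbers*
$$b_s(n):=M_{t_s}(x^s_{1:n})\quad(n\le s),\qquad b_s(s+1):=0$$
*satisfy $\sum_sb_s(d_s)\le2$ and $c_s(n)\lesssim b_s(n)$. In particular, $x$ obeys $c$.*

*Proof.* Fix an integer $C$ with $c(n)<CM(x_{1:n})$ for all $n$. By (4), fix $\ell$ with $\sum_{k>\ell}M(\hat x_{1:k})/M(x_{1:k})<1/2$. Given $t_{s-1}$, search for $t_s>t_{s-1}$ and a string $y$ of length $s$, comparable with $x_{1:\ell}$, such that
$$c_s(n)<CM_{t_s}(y_{1:n})\ \text{ for all }n\le s,\qquad\sum_{\ell<k\le s}\frac{M_{t_s}(\hat y_{1:k})}{M_{t_s}(y_{1:k})}<\frac12.\tag{9}$$
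The search ends, because $x_{1:s}$ qualifies for large $t_s$. Set $x^s:=y$.

We show by induction on $k$ that $x^s_{1:k}=x_{1:k}$ for large $s$. This is clear for $k\le\ell$. For $k>\ell$, the ratio $M_{t_s}(x_{1:k})/M_{t_s}(\hat x_{1:k})$ eventually exceeds $2$. From then on (9) excludes $x^s_{1:k}=\hat x_{1:k}$.

Let $W_s:=\sum_{k\le s}M_{t_s}(\hat x^s_{1:k})$. This is a sum over a prefix-free set, so $W_s\le1$. Suppose that $d:=d_s\le s$. Then $d>\ell$, and by (9) the terms of $W_s$ with $k\ge d$ add up to at most $b_s(d)/2$. The terms with $k<d$ do not decrease in passing to $W_{s+1}$. The term of $W_{s+1}$ with $k=d$ is at least $b_s(d)$, because $\hat x^{s+1}_{1:d}=x^s_{1:d}$. Therefore
$$W_{s+1}\ge W_s+\tfrac12b_s(d_s).$$
This also holds when $d_s=s+1$. Summing over $s$ gives $\sum_sb_s(d_s)\le2$. ∎

*Proof of Theorem 6.* Each of (i) and (ii) implies that $x$ is $K$-trivial, by Theorem 4 and Lemma 7 respectively. For $K$-trivial $x$ they are equivalent by (4) and Lemma 1. By Lemma 8, (iii) implies (ii).

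Now assume (i) and (ii). Apply Lemma 9 to the zero cost function, and define the cost function
$$c_s(n):=\max_{n\le r\le s}b_r(n),\qquad\text{with }c_s(n):=0\text{ for }n>s.$$
Then $c(n)\ge\lim_rb_r(n)=M(x_{1:n})$, so the series in (iii) converges.

To bound $c(n)$ from above, let $r\ge n$. If $x^r_{1:n}=x_{1:n}$, then $b_r(n)\le M(x_{1:n})$. Otherwise there is a first $s\ge r$ with $d_s\le n$, and
$$b_r(n)\le b_s(n)\le b_s(d_s)\lesssim\mathbf m(s)\le T(n).$$
Here we applied the coding theorem to the computable summable function $s\mapsto b_s(d_s)$. Moreover, $T(n)/M(x_{1:n})\le\sum_{k\ge n}\mathbf m(k)/M(x_{1:k})$, which is bounded by (ii). Thus $c(n)\lesssim M(x_{1:n})$, and a second application of Lemma 9 shows that $x$ obeys $c$. ∎

A *Turing ideal* is a nonempty class of sequences that is closed under interleaving two sequences and contains everything its members compute.

**Corollary 10 (The Atoms Form a Turing Ideal).** *The atoms form a Turing ideal, and every atom is computed by a recursively enumerable atom.*

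*Proof.* Computable sequences are atoms, since $M\le M_{\mathrm{norm}}$.

Let $x$ be an atom and let $x'=\Phi(x)$ be a sequence. Choose a strictly increasing $x$-computable function $\ell$ with $|\Phi(x_{1:\ell(n)})|\ge n$. By (2), $M(x'_{1:n})\gtrsim M(x_{1:\ell(n)})$. Since $x$ is low for $K$, we have $\mathbf m(n)\lesssim\mathbf m(\ell(n))$. Hence
$$\sum_n\frac{\mathbf m(n)}{M(x'_{1:n})}\lesssim\sum_n\frac{\mathbf m(\ell(n))}{M(x_{1:\ell(n)})}<\infty,$$
so $x'$ is an atom.

Let $x$ and $x'$ obey cost functions $c$ and $c'$ as in Theorem 6(iii). Interleave their approximations and keep the first $s$ bits at stage $s$. Any change then occurs at a position at least $\min\{d_s,d'_s\}$, so the interleaved sequence obeys $\min\{c,c'\}$. It is an atom because $1/\min\{c,c'\}\le1/c+1/c'$.

For the last claim we use the standard change set [18]. Take an approximation of $x$ of finite $c$-cost. Enumerate $\langle n,j\rangle$ into a set $A$ at the $j$-th stage $s\ge n$ with $d_s=n$. A number enumerated at stage $s$ is at least $d_s$, so $A$ obeys $c$ and is an atom. With oracle $A$ we can count the changes of the first $n$ bits of the approximation and wait until all of them have occurred. So $A$ computes $x$. ∎

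Thus whether $M_{\mathrm{norm}}$ has finite total loss on a sequence depends only on the Turing degree of that sequence.

## 5 Incomputable Atoms

We now construct sequences along which $M$ decays at a prescribed rate. The construction pays for each change with the mass of the programs that the change refutes. This idea comes from the construction of smart $K$-trivial sets in [4] and [11, Thm. 3.3].

**Theorem 11 (Integral Test).** *Let $g:[0,1]\to[0,1]$ be computable, nondecreasing, and concave, with $g(0)=0$ and $g(1)=1$. There is an incomputable, $K$-trivial, recursively enumerable sequence $a$ with*
$$M(a_{1:n})\asymp g(T(n))\qquad\text{and}\qquad\overline M(a_{1:n})\asymp T(n).$$
*It is an atom of $M_{\mathrm{norm}}$ if and only if $\int_0^1du/g(u)<\infty$.*

*Proof.* By concavity, $g(u)\ge u$, and $u\lesssim u'$ implies $g(u)\lesssim g(u')$. Let $\phi(k,s)\ge0$ be computable rationals that increase to $g(T(k))$ as $s\to\infty$. For $n\le s$ put
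$$c_s(n):=\max\Big\{\sum_{n\le k\le s}\mathbf m_s(k),\ \max_{n\le k\le s}\phi(k,s)\Big\},$$
and put $c_s(n):=0$ otherwise. This is a rational cost function with $c(n)=g(T(n))$.

*Construction.* Start with $A_1:=\emptyset$. At stage $s$, let $a^s$ be the first $s$ bits of $A_s$. For $e\ge1$, let $n_{e,s}$ be the $e$-th positive integer outside $A_s$. Define
$$W_s(n):=\sum_{k\in A_s,\ k>n}M_s(a^s_{<k}0).$$
Look for the least $e$ such that $n:=n_{e,s}\le s$ and
$$M_s(a^s_{1:n})>W_s(n)+c_s(n)+2^{-e}.\tag{10}$$
If there is one, we say that $e$ *acts* and put $A_{s+1}:=A_s\cup\{n\}$. Otherwise $A_{s+1}:=A_s$. Let $a$ be the characteristic sequence of $\bigcup_sA_s$.

*Lower bound.* The strings in $W_s(0)$ form a prefix-free set, so $W_s(0)\le1$. At a stage without action, $W_s(0)$ does not decrease. If $e$ acts on $n$, then
$$W_{s+1}(0)\ge W_s(0)-W_s(n)+M_s(a^s_{1:n})>W_s(0)+c_s(n)+2^{-e}.$$
Summing over all actions gives
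$$\sum_{(e,s):\ e\text{ acts at stage }s}\big(c_s(n_{e,s})+2^{-e}\big)\le1.\tag{11}$$
Thus $a$ obeys $c$, and Lemma 8 gives $M(a_{1:n})\gtrsim g(T(n))$.

*$K$-triviality.* This step is the usual cost function argument [9]. Give each nonempty string $y$ the weight $\sup\{\mathbf m_s(|y|)\mid y\sqsubseteq a^s\}$. The prefix $a_{1:n}$ gets $\mathbf m(n)$. Every other string of positive weight is a prefix of $a^s$ for a last stage $s$. The strings with last stage $s$ weigh at most $\sum_{d_s\le k\le s}\mathbf m_s(k)\le c_s(d_s)$ together. By (11) the total weight is at most $2$, so $a$ is $K$-trivial.

*Upper bound.* By (11), each $e$ acts finitely often. An action of $e'$ changes $n_{e,s}$ only for $e\ge e'$. So each $n_{e,s}$ has a limit $n_e$, which is the position of the $e$-th zero of $a$.

Give weight $2^{-e}$ to every value that $n_{e,s}$ takes. The initial values weigh $1$ in total, and an action of $e'$ adds at most $2\cdot2^{-e'}$. By (11) the total weight is at most $3$. Therefore
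$$2^{-e}\lesssim\mathbf m(n_e)\le T(n_e).\tag{12}$$

Fix $e$. For large $s$ we have $n_{e,s}=n_e$ and $a^s_{1:n_e}=a_{1:n_e}$, and (10) fails for $e$. The strings in $W_s(n_e)$ then extend $a_{1:n_e}$, and none of them is a prefix of $a$. So each extends some $\hat a_{1:j}$ with $j>n_e$. By Lemma 1,
$$W_s(n_e)\le\sum_{j>n_e}M(\hat a_{1:j})\lesssim T(n_e).$$
Letting $s\to\infty$ in the negation of (10) and using (12), we get $M(a_{1:n_e})\lesssim g(T(n_e))$, uniformly in $e$.

It remains to fill the gaps between the $n_e$ (compare [1, Lem. 2.5]). With oracle $a$, move the weight $\mathbf m(k)$ from each $k$ to the position of the first zero of $a$ after $k$. All weight from positions $k\ge n_e$ lands at positions at least $n_{e+1}$. Lowness for $K$ gives $T(n_e)\lesssim T(n_{e+1})$. Hence for $n_e\le n<n_{e+1}$,
$$M(a_{1:n})\le M(a_{1:n_e})\lesssim g(T(n_{e+1}))\le g(T(n)).$$
This proves $M(a_{1:n})\asymp g(T(n))$.

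*Remaining claims.* The function $g$ is computable and hence continuous, so $M(a_{1:n})\to0$. Thus $a$ is incomputable and $\overline M(\{a\})=0$. By Lemma 1,
$$\overline M(a_{1:n})=\sum_{k>n}\overline M(\hat a_{1:k})\asymp T(n+1)\asymp T(n).$$
Finally, $T(n)-T(n+1)=\mathbf m(n)$ and $g(T(n))\asymp g(T(n+1))$, so
$$\frac{\mathbf m(n)}{M(a_{1:n})}\asymp\int_{T(n+1)}^{T(n)}\frac{du}{g(u)}.$$
Summing over $n$ and applying Theorem 6 gives the integral test. ∎

**Corollary 12 (Both Inclusions are Strict).** *For every universal machine, $M_{\mathrm{norm}}$ has an incomputable recursively enumerable atom, and some recursively enumerable $K$-trivial sequence is not an atom. In particular, $M_{\mathrm{norm}}$ is not absolutely continuous with respect to $\overline M_{\mathrm{norm}}$.*

*Proof.* Apply Theorem 11 to $g(u)=\sqrt u$ and to $g(u)=u$. ∎

We can also compare the atoms with known subideals of the $K$-trivial sequences. Let $\Omega_s$ be a computable increasing approximation of Chaitin's $\Omega$. For rational $p\in(0,1)$, Greenberg, Miller, and Nies [10] study the class $\mathcal B_p$ of sequences that obey the cost function $(\Omega_s-\Omega_n)^p$. They prove that $\mathcal B_{1/2}$ consists of the sequences computable both from the even bits and from the odd bits of $\Omega$ [10, Thm. 1.3].

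**Corollary 13 (Sequences Computed by Parts of $\Omega$).** *The union of the classes $\mathcal B_p$ for $p<1$ is a proper subclass of the atoms.*

*Proof.* Every computable increasing convergent sequence $\alpha_s\to\alpha$ satisfies $\alpha-\alpha_n\lesssim\Omega-\Omega_n$ [11, Lem. 3.2]. Taking $\alpha_s:=\sum_{k<s}\mathbf m_s(k)$ gives $T(n)\lesssim\Omega-\Omega_n$. By Lemma 8, every $x\in\mathcal B_p$ has $M(x_{1:n})\gtrsim T(n)^p$. Since
$$\sum_n\frac{\mathbf m(n)}{T(n)^p}\le\int_0^1u^{-p}\,du<\infty,$$
Theorem 6 shows that $x$ is an atom.

For strictness, apply Theorem 11 to $g(u)=\frac u4(2-\ln u)^2$. This function satisfies the hypotheses and its integral converges, so we obtain an atom. For every $p<1$ we have $g(u)/u^p\to0$ as $u\to0$, so this atom lies in no $\mathcal B_p$. ∎

## 6 Summary

Among the four priors classified in [14], only $M_{\mathrm{norm}}$ predicts an incomputable sequence with finite total loss (Corollary 12 and Table 1). The sequences on which it does so are characterized by a single series, or equivalently by cost functions (Theorem 6). They form a Turing ideal that is generated by its recursively enumerable members and is the same for every universal machine (Corollary 10).

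The gain comes from the mass of programs that stall. Along a $K$-trivial sequence, the programs that make their first error at step $n$ have mass of order $\mathbf m(n)$. Their total mass from step $n$ on is of order $T(n)$, yet $M$ can retain far more than this in programs that are correct so far and later fall silent (Theorem 11). The prior $M$ incurs loss when these programs stall, whereas $M_{\mathrm{norm}}$ uses their predictions and is not charged for the stalling.

The gain is also limited. Even with arbitrary computation on a sample from $M_{\mathrm{norm}}$, only $K$-trivial sequences can be obtained with positive probability (Theorem 4), and deep sets remain out of reach (Theorem 5).

## List of Notation

| Symbol | Meaning |
|---|---|
| $x,z,a$ | infinite binary sequences |
| $\hat x_{1:n}$ | $x_{1:n}$ with its last bit flipped |
| $\lesssim$, $\asymp$ | inequality and equality up to a constant factor |
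| $\Phi$ | a reduction |
| $M$, $M_s$ | Solomonoff's prior and its approximations |
| $M_{\mathrm{norm}}$ | the normalized prior |
| $\overline M$, $\overline M_{\mathrm{norm}}$ | the measure mixture and its normalization |
| $\mathbf m$, $\mathbf m_s$ | $2^{-K}$ and its approximations |
| $T(n)$ | $\sum_{k\ge n}\mathbf m(k)$ |
| $x^s$, $d_s$ | an approximation of $x$, and the first position that changes at stage $s$ |
| $c_s(n)$, $c(n)$ | a cost function and its limit |

## Open Questions

1. If a sample from $M_{\mathrm{norm}}$ computes $x$ with positive probability, must $x$ be an atom? Theorem 4 shows only that $x$ is $K$-trivial.
2. The atoms of $M_{\mathrm{norm}}$ do not depend on the universal machine. Is the same true of its null sets?
3. Which measures without atoms are absolutely continuous with respect to $M_{\mathrm{norm}}$?
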